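# A short proof that Heaviside perceptron networks with a bounded number of hidden units form a closed set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kůrková proved that the functions computable by one-hidden-layer networks with at most $k$ Heaviside perceptrons form a closed subset of $\mathcal L_p([0,1]^d)$, although the parameters are not bounded. This note gives a proof in three short paragraphs. Along a subsequence, the hidden units are eventually constant at almost every point. They can therefore be replaced by their limits, and the theorem reduces to the fact that a limit of linear functionals is linear. The proof has no case distinctions, no estimates and no appeal to linear independence of the units. Together with Fatou's lemma, it also yields the approximative compactness theorems of Kainen, Kůrková and Vogt.

**Keywords**

Heaviside perceptron, One-hidden-layer network, Closure, Best approximation, Approximative compactness.

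## 1 Introduction

This note concerns approximation of real functions on a $d$-dimensional cube by networks with one hidden layer of perceptrons and a linear output. When the number of hidden units is fixed but the weights are not bounded, a limit of network functions need not be a network function. Two units can approach each other while their output weights grow with opposite signs, and so produce a derivative of the activation function. Girosi and Poggio (1990) observed this for the logistic sigmoid.

Kůrková (1994, Theorem 3.1; journal version 1995) showed that with the Heaviside activation function no new functions arise as $\mathcal L_p$ limits. Kainen et al. (2003) strengthened closedness to approximative compactness, and Kainen et al. (2020) extended this from half-spaces to arbitrary compact families of characteristic functions. Related questions for rectified linear units were studied by Petersen et al. (2021), Dereich et al. (2023) and Lindsey (2026).

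The difficulty in Kůrková's theorem is that the output weights may diverge. Replacing a hidden unit by its limit then causes an error whose norm is the product of a large factor and a small one. At a fixed point outside the limiting hyperplanes, however, this error is eventually *exactly zero*, whatever the weights are. Working pointwise from the start makes any analysis of the weights unnecessary. The theorems below are all known, and the contribution is this shorter route to them.

Section 2 fixes notation and states the closedness theorem. Section 3 states its extensions to best approximation. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 contains the proofs.

## 2 Closures of sets of functions computable by Heaviside perceptron networks

Let $I=[0,1]$, and let $\vartheta$ be the Heaviside function, equal to $0$ on $(-\infty,0)$ and to $1$ on $[0,\infty)$. Following Kůrková (1994), write $\mathcal P_d(\vartheta,k)$ for the set of functions on $I^d$ of the form

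$$\sum_{i=1}^k w_i\,\vartheta(\mathbf v_i\cdot\mathbf x+b_i),\qquad w_i,b_i\in\mathbb R,\quad \mathbf v_i\in\mathbb R^d .$$

Networks with fewer than $k$ units are included by taking some $w_i=0$. Closure in $\mathcal L_p(I^d)$, with Lebesgue measure, is denoted by $cl_{\mathcal L_p}$.

**Theorem 2.1** (Kůrková, 1994). *Let $d,k$ be positive integers and $p\in[1,\infty)$. Then every $f\in cl_{\mathcal L_p}(\mathcal P_d(\vartheta,k))$ is equal almost everywhere to some $g\in\mathcal P_d(\vartheta,k)$.*

The proof uses the norm only to extract a subsequence converging almost everywhere. So it gives the same conclusion for every real-valued $f$ that is a limit of functions from $\mathcal P_d(\vartheta,k)$ almost everywhere or in measure. It also covers networks with an output bias: treat the bias as the weight of an extra unit with the fixed parameters $(\mathbf v,b)=(\mathbf 0,1)$, which the proof leaves unchanged.

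## 3 Best approximation without bounds on parameters

A subset $M$ of a normed linear space is *approximatively compact* if, for every $f$ in the space, each sequence $f_n\in M$ with $\|f-f_n\|\to\operatorname{dist}(f,M)$ has a subsequence converging to an element of $M$. That element is a best approximation of $f$ in $M$. For a set $G$ of functions, let $\operatorname{span}_kG$ be the set of linear combinations of at most $k$ members of $G$.

The next two statements are not used in the proof of Theorem 2.1. They are included to show that the short argument also reaches the later, stronger results.

**Theorem 3.1** (Kainen et al., 2020). *Let $(\Omega,\mu)$ be a measure space, $p\in[1,\infty]$, and $G$ a nonempty compact subset of $\mathcal L_p(\Omega,\mu)$ consisting of characteristic functions. Then $\operatorname{span}_kG$ is approximatively compact for every positive integer $k$.*

**Corollary 3.2** (Kainen et al., 2003). *For all positive integers $d,k$ and every $p\in[1,\infty)$, the set $\mathcal P_d(\vartheta,k)$ is approximatively compact in $\mathcal L_p(I^d)$.*

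## 4 Comparison with earlier proofs

Kůrková (1994) normalizes the parameters of the hidden units to the unit sphere and extracts convergent subsequences. This opening is kept here, as is her idea of comparing each unit with its limit. She then separates convergent from divergent output weights and groups the units with divergent weights by their limiting hyperplanes. Next she separates the groups whose total weight converges from those whose total weight diverges. To exclude the latter, she divides by the largest total weight, disposes of remainders with shrinking supports, and contradicts a uniqueness theorem of Chui et al. (1993). None of these later steps is needed below.

Kainen et al. (2003) cut the cube into the $2^k$ cells determined by the half-spaces of each approximating network. They follow these moving cells along the sequence and distinguish those whose measure tends to zero. They then control the values of the networks on the other cells and recover output weights from a system of linear equations. Kainen et al. (2020) argue along similar lines for general sets. (This outline of the two proofs is from memory and has not been rechecked against the full texts.) The linear algebra that ends the proof below plays the role of their last step. The cells, their measures and the bounds on the values are not needed.

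The observation that each unit eventually has a constant activation state away from the limiting hyperplanes is also not new. For rectified linear units it appears in Dereich et al. (2023) and Lindsey (2026, proof of Lemma 5.7). The simplification here consists in applying it at one point at a time and passing directly to a limit of linear functionals on $\mathbb R^k$.

Two examples show how diverging weights are absorbed and where the Heaviside function matters. The functions

$$n\,\vartheta\!\left(x-\tfrac12\right)-n\,\vartheta\!\left(x-\tfrac12-2^{-n}\right)$$

have diverging weights. Replacing the second unit by its limit turns each of them into $0$, and at any fixed $x\neq\frac12$ this changes only finitely many terms of the sequence. For the logistic sigmoid $\lambda$, the same replacement turns $n\lambda(x+\frac1n)-n\lambda(x)$ into $0$, although the true limit is $\lambda'(x)$. Sigmoidal units approach their limiting values without reaching them.

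## 5 Mathematical proofs

### Proof of Theorem 2.1

Choose functions $f_n(\mathbf x)=\sum_{i=1}^k w_{ni}\,\vartheta(\mathbf v_{ni}\cdot\mathbf x+b_{ni})$ converging to $f$ in $\mathcal L_p(I^d)$. We may take each $(\mathbf v_{ni},b_{ni})$ in the unit sphere $S^d\subset\mathbb R^{d+1}$, since positive scaling does not change a unit and $(\mathbf 0,0)$ gives the same unit as $(\mathbf 0,1)$. After passing to a subsequence, $f_n\to f$ almost everywhere and $(\mathbf v_{ni},b_{ni})\to(\mathbf v_i,b_i)\in S^d$ for every $i$. Put

$$\mathbf w_n=(w_{n1},\dots,w_{nk}),\qquad \mathbf h(\mathbf x)=\big(\vartheta(\mathbf v_1\cdot\mathbf x+b_1),\dots,\vartheta(\mathbf v_k\cdot\mathbf x+b_k)\big).$$

Let $X$ be the set of $\mathbf x\in I^d$ at which $f_n(\mathbf x)\to f(\mathbf x)\in\mathbb R$ and $\mathbf v_i\cdot\mathbf x+b_i\ne0$ for all $i$. It has full measure, because the zero set of a nonzero affine function is a hyperplane or is empty. Fix $\mathbf x\in X$. For all large $n$, each $\mathbf v_{ni}\cdot\mathbf x+b_{ni}$ has the sign of its nonzero limit, and so $f_n(\mathbf x)=\mathbf w_n\cdot\mathbf h(\mathbf x)$. Hence

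$$\lim_{n\to\infty}\mathbf w_n\cdot\mathbf h(\mathbf x)=f(\mathbf x)\qquad\text{for every }\mathbf x\in X. \tag{1}$$

The vectors $\mathbf y\in\mathbb R^k$ for which $\mathbf w_n\cdot\mathbf y$ has a finite limit form a linear subspace $E$. On $E$ this limit is a linear function of $\mathbf y$, so it equals $\mathbf w\cdot\mathbf y$ for some fixed $\mathbf w\in\mathbb R^k$. By (1), for every $\mathbf x\in X$ we have $\mathbf h(\mathbf x)\in E$ and $f(\mathbf x)=\mathbf w\cdot\mathbf h(\mathbf x)$. Thus $f$ is equal almost everywhere to $g=\mathbf w\cdot\mathbf h\in\mathcal P_d(\vartheta,k)$. $\square$

### Proof of Theorem 3.1

Let $f\in\mathcal L_p(\Omega,\mu)$, put $\delta=\operatorname{dist}(f,\operatorname{span}_kG)$, and let $f_n\in\operatorname{span}_kG$ satisfy $\|f-f_n\|_p\to\delta$.

If $p=\infty$, distinct elements of $G$ are at distance $1$, so $G$ is finite. The bounded sequence $f_n$ then lies in $\operatorname{span}_kG$, a finite union of finite-dimensional subspaces, and has a subsequence converging in one of them.

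Let $p<\infty$. Write $f_n=\mathbf w_n\cdot\mathbf h_n$ with $\mathbf w_n\in\mathbb R^k$ and $\mathbf h_n\in G^k$, using representatives with values in $\{0,1\}^k$. Since $G$ and $[-\infty,\infty]$ are compact, we can pass to a subsequence along which

- $\mathbf h_n$ converges almost everywhere to some $\mathbf h\in G^k$, and
- $\mathbf w_n\cdot\mathbf y$ has a limit in $[-\infty,\infty]$ for each $\mathbf y\in\{0,1\}^k$.

A convergent sequence in $\{0,1\}^k$ is eventually constant. So for almost every $x$ we have $f_n(x)=\mathbf w_n\cdot\mathbf h(x)$ for all large $n$, and therefore

$$f_n(x)\to g(x):=\lim_{n\to\infty}\mathbf w_n\cdot\mathbf h(x)\in[-\infty,\infty].$$

Fatou's lemma gives $\int|f-g|^p\,d\mu\le\delta^p$. In particular, $g$ is finite almost everywhere. Define $E$ and $\mathbf w$ as in the last paragraph of the preceding proof. Then $\mathbf h(x)\in E$ and $g(x)=\mathbf w\cdot\mathbf h(x)$ for almost every $x$. Hence $g\in\operatorname{span}_kG$ and $\|f-g\|_p=\delta$.

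Convergence in norm follows by the standard second use of Fatou's lemma. The functions

$$2^p\big(|f-f_n|^p+|f-g|^p\big)-|f_n-g|^p$$

are nonnegative and converge almost everywhere to $2^{p+1}|f-g|^p$. Therefore

$$2^{p+1}\delta^p\le 2^{p+1}\delta^p-\limsup_{n\to\infty}\|f_n-g\|_p^p ,$$

and so $\|f_n-g\|_p\to0$. $\square$

### Proof of Corollary 3.2

If $(\mathbf v_n,b_n)\to(\mathbf v,b)$ in $S^d$, then $\vartheta(\mathbf v_n\cdot\mathbf x+b_n)\to\vartheta(\mathbf v\cdot\mathbf x+b)$ outside the null set where $\mathbf v\cdot\mathbf x+b=0$. By dominated convergence, the same limit holds in $\mathcal L_p(I^d)$. The set $G$ of all Heaviside units is thus a continuous image of $S^d$, and hence compact. Theorem 3.1 applies to $\operatorname{span}_kG=\mathcal P_d(\vartheta,k)$. $\square$
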